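# A short proof of the inner–outer residual relation for Jacobi–Davidson with conjugate gradients

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider one step of the simplified Jacobi–Davidson method for a real symmetric matrix, with preconditioned conjugate gradients started from zero as inner solver. A theorem of Notay expresses the next eigenvalue residual in terms of the inner residual, provided that no breakdown occurs. It also compares this residual with the one given by an exact inner solution, provided that the projected matrix is positive definite and that the shift is either the Rayleigh quotient or a number below the spectrum. We derive the whole theorem from one elementary lemma on corrections that are orthogonal to their own residual. Neither the connection with inverse iteration nor the inverse of the shifted matrix is needed. Two formulas of the original statement contain misprints, a sign and a missing square. We prove the corrected formulas, and show on matrices of order three that the printed ones are false.

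KEY WORDS: eigenvalue; Jacobi–Davidson; conjugate gradients; Galerkin condition

## 1. INTRODUCTION

This note deals with the effect of inexact inner solutions on the Jacobi–Davidson (JD) method [1] for a real symmetric matrix $A$.

Let $\mathbf u$ be a unit vector, with Rayleigh quotient and residual

$$\theta=(\mathbf u,A\mathbf u),\qquad \mathbf r=A\mathbf u-\theta\mathbf u .$$

For a real shift $\eta$, set $P=I-\mathbf u\mathbf u^{\mathrm T}$ and $B=P(A-\eta I)P$. A simplified JD step replaces $\mathbf u$ by the normalized vector $\mathbf u+\mathbf t$, where $\mathbf t$ is an approximate solution of the *correction equation*

$$B\mathbf t=-\mathbf r,\qquad \mathbf t\perp\mathbf u. \tag{1}$$

The practical question is how accurately (1) should be solved. For inner conjugate gradient iterations, Notay answered it in Theorem 4.1 of Reference [2]. The squared norm of the next eigenvalue residual is a sum of two terms, one governed by the inner residual and the other by the outcome of an exact solution. Once the second term dominates, further inner iterations bring little.

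Our purpose is to give a simpler proof of that theorem. The zero vector, the conjugate gradient iterate and the exact solution of (1) have one property in common: each is orthogonal to its own residual in (1). We prove a short lemma for vectors with this property and apply it to all three.

The hypotheses and conclusions are those of Reference [2], except for two misprints. In Equation (14) of that paper, $-\beta_k$ should be $+\beta_k$. In its Equation (16), the last two factors should be squared. The corrected formulas are also the ones that the original argument yields.

Some related works should be mentioned. Stathopoulos [3] extended the residual formula to symmetric QMR inner iterations. Hochstenbach and Notay [4] related the inner and outer residuals for general inner solvers and non-Hermitian problems, so the residual formula is known not to be specific to conjugate gradients. The stopping strategy of Reference [2] is used in Reference [5], and a different analysis of the inner accuracy is given in Reference [6]. Our starting point, relation (4) below, is the usual way of rewriting the correction equation and underlies References [1–4]. The quantity $f_k$ and the ratio estimate in the last step of our proof come from Reference [2]. Our contribution is the shorter derivation, together with the counterexamples. We know of no proof of the complete theorem other than the original one, and it is the only proof with which we make a step-by-step comparison.

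Section 2 recalls the inner iteration. The lemma is proved in Section 3 and the theorem in Section 4. Section 5 contains the counterexamples.

### 1.1. Notation

The smallest eigenvalue of $A$ is $\lambda_1$, and $\|\cdot\|$ is the Euclidean norm. When $B$ is positive definite on $\mathbf u^\perp$, we write $\|\mathbf z\|_B^2=(\mathbf z,B\mathbf z)$ for $\mathbf z\perp\mathbf u$. Since a single outer step is studied, its index is dropped: our $B$, $\mathbf r$, $\mathbf r_k$ and $\hat{\mathbf r}$ are the $A_{\eta,\mathbf u^{(m)}}$, $\mathbf r^{(m)}$, $\mathbf r_k^{(m+1)}$ and $\hat{\mathbf r}^{(m+1)}$ of Reference [2].

## 2. THE INNER ITERATION

Let $K$ be symmetric and positive definite, and let $M=PKP$ be the projected preconditioner.

**Algorithm 2.1** (Preconditioned conjugate gradients for (1)).

- Initialization: $\mathbf t_0=\mathbf d_{-1}=0$, $\ \mathbf g_0=-\mathbf r$, $\ \rho_{-1}=1$.
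- Iteration $(k=0,1,\ldots)$:

$$
\begin{aligned}
&\text{solve } M\mathbf w_k=\mathbf g_k,\ \ \mathbf w_k\perp\mathbf u, &\qquad &\rho_k=(\mathbf g_k,\mathbf w_k),\\
&\mathbf d_k=\mathbf w_k+\frac{\rho_k}{\rho_{k-1}}\mathbf d_{k-1}, &&\alpha_k=(\mathbf d_k,B\mathbf d_k),\\
&\mathbf t_{k+1}=\mathbf t_k+\frac{\rho_k}{\alpha_k}\mathbf d_k, &&\mathbf g_{k+1}=\mathbf g_k-\frac{\rho_k}{\alpha_k}B\mathbf d_k .
\end{aligned}
$$

All these vectors lie in $\mathbf u^\perp$, and $\mathbf g_k=-\mathbf r-B\mathbf t_k$. We need one classical property, due to Hestenes and Stiefel [7]. It is usually stated for definite matrices, so we include the standard induction to show that symmetry of $B$ is enough.

**Property 2.1.** *If $\alpha_0,\ldots,\alpha_{k-1}$ are non-zero, then, for $0\le j<k$ and $0\le i\le k$, one has $\rho_j>0$ and*

$$(\mathbf g_i,\mathbf d_j)=\begin{cases}\rho_j&\text{if } i\le j,\\ 0&\text{if } i>j.\end{cases} \tag{2}$$

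*Proof.* There is nothing to prove for $k=0$. Assume the claim for $k$, and let $\alpha_k\ne0$. Then $\rho_k=(\mathbf w_k,K\mathbf w_k)>0$, because $\mathbf w_k=0$ would give $\mathbf d_k=0$.

For $i<k$, the vector $\mathbf w_i$ is a combination of $\mathbf d_i$ and $\mathbf d_{i-1}$, so the symmetry of $M$ gives $(\mathbf g_i,\mathbf w_k)=(\mathbf w_i,\mathbf g_k)=0$. Hence

$$(\mathbf g_i,\mathbf d_k)=(\mathbf g_i,\mathbf w_k)+\frac{\rho_k}{\rho_{k-1}}(\mathbf g_i,\mathbf d_{k-1})$$

equals $0+\rho_k$ for $i<k$, and $\rho_k+0$ for $i=k$. For $j<k$, the vector $B\mathbf d_j$ is a multiple of $\mathbf g_j-\mathbf g_{j+1}$, and is therefore orthogonal to $\mathbf d_k$. Thus $(\mathbf g_{k+1},\mathbf d_j)=(\mathbf g_k,\mathbf d_j)-(\rho_k/\alpha_k)(\mathbf d_k,B\mathbf d_j)$ equals $0-0$ for $j<k$, and $\rho_k-\rho_k$ for $j=k$. ∎

Since $\mathbf t_k=\sum_{j<k}(\rho_j/\alpha_j)\mathbf d_j$, the cases $i=k$ and $i=0$ give

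$$(\mathbf g_k,\mathbf t_k)=0,\qquad (\mathbf g_0,\mathbf t_k)=\sum_{j=0}^{k-1}\frac{\rho_j^2}{\alpha_j}. \tag{3}$$

## 3. CORRECTIONS ORTHOGONAL TO THEIR RESIDUAL

For any $\mathbf t\perp\mathbf u$, put

$$\mathbf x=\mathbf u+\mathbf t,\qquad \mathbf g=-\mathbf r-B\mathbf t,\qquad c(\mathbf t)=\theta-\eta+(\mathbf r,\mathbf t),\qquad \sigma(\mathbf t)=\frac{\|\mathbf t\|}{1+\|\mathbf t\|^2}.$$

Let $\mathbf r(\mathbf t)=A\mathbf y-(\mathbf y,A\mathbf y)\mathbf y$ be the eigenvalue residual of $\mathbf y=\mathbf x/\|\mathbf x\|$. Because $(A-\eta I)\mathbf u=(\theta-\eta)\mathbf u+\mathbf r$ with $\mathbf r\perp\mathbf u$, we have $(\mathbf u,(A-\eta I)\mathbf x)=c(\mathbf t)$ and $P(A-\eta I)\mathbf x=\mathbf r+B\mathbf t$. That is,

$$(A-\eta I)\mathbf x=c(\mathbf t)\,\mathbf u-\mathbf g. \tag{4}$$

**Lemma 3.1.** *Let $\mathbf t\perp\mathbf u$ satisfy $(\mathbf g,\mathbf t)=0$. Then*

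$$c(\mathbf t)=(\mathbf x,(A-\eta I)\mathbf x), \tag{5}$$

$$\|\mathbf r(\mathbf t)\|^2=\frac{\|\mathbf g\|^2}{1+\|\mathbf t\|^2}+\sigma(\mathbf t)^2c(\mathbf t)^2. \tag{6}$$

*If in addition $\hat{\mathbf t}$ solves (1) and $\mathbf e=\hat{\mathbf t}-\mathbf t$, then*

$$c(\mathbf t)=c(\hat{\mathbf t})+(\mathbf e,B\mathbf e). \tag{7}$$

*Proof.* The vector $\mathbf g$ is orthogonal to both $\mathbf u$ and $\mathbf x$, and $(\mathbf u,\mathbf x)=1$. So (4) gives (5). The eigenvalue residual is unchanged by a shift of $A$, whence

$$\|\mathbf x\|\,\mathbf r(\mathbf t)=-\mathbf g+c(\mathbf t)\left(\mathbf u-\frac{\mathbf x}{\|\mathbf x\|^2}\right).$$

The two terms on the right are orthogonal, and the vector in parentheses has squared norm $1-\|\mathbf x\|^{-2}$. With $\|\mathbf x\|^2=1+\|\mathbf t\|^2$, this gives (6). Lastly, $B\mathbf e=\mathbf g$ is orthogonal to $\mathbf t$, so

$$c(\mathbf t)-c(\hat{\mathbf t})=(-\mathbf r,\mathbf e)=(\hat{\mathbf t},B\mathbf e)=(\mathbf e,B\mathbf e).\qquad ∎$$

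## 4. THE RELATION BETWEEN INNER AND OUTER RESIDUALS

We can now state and prove Notay's theorem. Equations (8)–(12) correspond, in order, to Equations (12)–(16) of Reference [2].

**Theorem 4.1.** *Let $k\ge1$, suppose that $\alpha_0,\ldots,\alpha_{k-1}$ in Algorithm 2.1 are non-zero, and let $\mathbf r_k=\mathbf r(\mathbf t_k)$. For any real $\eta$,*

$$\|\mathbf r_k\|^2=\frac{\|\mathbf g_k\|^2}{1+\|\mathbf t_k\|^2}+\left(\frac{\|\mathbf t_k\|}{1+\|\mathbf t_k\|^2}(\theta-\eta+\beta_k)\right)^2, \tag{8}$$

*where*

$$\beta_k=(\mathbf u,(A-\eta I)\mathbf t_k)=-\sum_{j=0}^{k-1}\frac{\rho_j^2}{\alpha_j}. \tag{9}$$

*Suppose further that $B$ is positive definite on $\mathbf u^\perp$, and that $\eta=\theta$ or $\eta<\lambda_1$. Let $\hat{\mathbf t}$ be the solution of (1), and let $\hat{\mathbf r}=\mathbf r(\hat{\mathbf t})$. Then $\mathbf t_k$ and $\hat{\mathbf t}$ are non-zero and, with $\mu_k=\max(\|\mathbf t_k\|/\|\hat{\mathbf t}\|,\ \|\hat{\mathbf t}\|/\|\mathbf t_k\|)$,*

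$$\left|\frac{\|\mathbf t_k\|}{1+\|\mathbf t_k\|^2}(\theta-\eta+\beta_k)\right|\le\|\hat{\mathbf r}\|\,\mu_k\,(1+f_k) \tag{10}$$

*for a number $f_k>-1$ such that*

$$f_k\le\begin{cases}0&\text{if }\eta=\theta,\\[1ex] \dfrac{\|\hat{\mathbf t}-\mathbf t_k\|_B^2}{\|\hat{\mathbf t}\|_B^2}\cdot\dfrac{\theta-\lambda_1}{\lambda_1-\eta}&\text{if }\eta<\lambda_1.\end{cases} \tag{11}$$

*Under the same assumptions,*

$$\frac{\|\mathbf r_k\|^2}{\|\mathbf r\|^2}\le\frac{\|\mathbf g_k\|^2}{\|\mathbf g_0\|^2}+\frac{\|\hat{\mathbf r}\|^2}{\|\mathbf r\|^2}\,\mu_k^2\,(1+f_k)^2. \tag{12}$$

*Proof.* We have $\beta_k=(\mathbf r,\mathbf t_k)=-(\mathbf g_0,\mathbf t_k)$, so that $c(\mathbf t_k)=\theta-\eta+\beta_k$. Thus (3) and (6) give (8) and (9).

Now make the further assumptions. All $\alpha_j$ with $j<k$ are positive, so $(\mathbf r,\mathbf t_k)=\beta_k<0$. Hence $\mathbf r$, $\mathbf t_k$ and $\hat{\mathbf t}$ are non-zero. Write $\hat c=c(\hat{\mathbf t})$. Lemma 3.1, applied in turn to $\hat{\mathbf t}$, $\mathbf t_k$ and $0$, yields

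$$\|\hat{\mathbf r}\|=\sigma(\hat{\mathbf t})\,|\hat c|,\qquad c(\mathbf t_k)=\hat c+\|\hat{\mathbf t}-\mathbf t_k\|_B^2,\qquad \theta-\eta=\hat c+\|\hat{\mathbf t}\|_B^2 .$$

- If $\eta=\theta$, then $\hat c=-\|\hat{\mathbf t}\|_B^2$ and $c(\mathbf t_k)=\beta_k$ are both negative.
- If $\eta<\lambda_1$, then (5) gives $\hat c\ge(\lambda_1-\eta)\|\mathbf u+\hat{\mathbf t}\|^2\ge\lambda_1-\eta>0$. Hence $c(\mathbf t_k)>0$ and $\|\hat{\mathbf t}\|_B^2\le\theta-\lambda_1$.

In both cases $f_k=\|\hat{\mathbf t}-\mathbf t_k\|_B^2/\hat c$ satisfies (11), and $1+f_k=c(\mathbf t_k)/\hat c>0$. Therefore

$$\sigma(\mathbf t_k)\,|c(\mathbf t_k)|=\|\hat{\mathbf r}\|\,\frac{\sigma(\mathbf t_k)}{\sigma(\hat{\mathbf t})}\,(1+f_k),\qquad
\frac{\sigma(\mathbf t_k)}{\sigma(\hat{\mathbf t})}=\frac{\|\hat{\mathbf t}\|+\|\hat{\mathbf t}\|^{-1}}{\|\mathbf t_k\|+\|\mathbf t_k\|^{-1}}\le\mu_k,$$

where the inequality follows by comparing numerator and denominator term by term. This proves (10). Inserting (10) in (8) and dividing by $\|\mathbf r\|^2=\|\mathbf g_0\|^2$ gives (12). ∎

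Both this proof and the original one start from the classical orthogonality relations of conjugate gradients. From there, the savings are the following.

- Formula (8) is read off from an orthogonal splitting of the residual vector. In Reference [2], the norm of $(A-\eta I)\mathbf x$ and the new Rayleigh quotient are evaluated separately and then combined in a difference of squares.
- The one-line identity (7) replaces the auxiliary relation (21) of that paper, as well as the two separate computations of the numerator and denominator of $f_k$.
- The exact correction needs no theory of its own. The original proof obtains $\|\hat{\mathbf r}\|$ by a passage to the limit. It bounds $\hat c$ by quoting the equivalence of exact JD with inverse iteration and then estimating $(\mathbf u,(A-\eta I)^{-1}\mathbf u)$. Here both facts come from Lemma 3.1.

The proof also shows that only the sum in (9) is specific to conjugate gradients. The rest of the theorem holds with $\mathbf t_k$ replaced by any non-zero $\mathbf t\perp\mathbf u$ such that $(\mathbf g,\mathbf t)=0$. Indeed, the sum was used only to show that $(\mathbf r,\mathbf t)<0$ in the definite case, and this also follows from $(\mathbf r,\mathbf t)=-(\mathbf t,B\mathbf t)$.

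## 5. COUNTEREXAMPLES TO THE PRINTED FORMULAS

In Reference [2], inequality (10) is printed with $\theta-\eta-\beta_k$, and (12) with $\mu_k(1+f_k)$ in place of its square. We show that these versions can fail for every $f_k$ allowed by (11).

Take $\mathbf u=(1,0,0)^{\mathrm T}$, $\eta=0$, $p\ge1$ and

$$A=\begin{pmatrix}\theta&-3p&-4\\-3p&p&0\\-4&0&1\end{pmatrix},\qquad K=\begin{pmatrix}1&0&0\\0&3p&4\\0&4&6\end{pmatrix}.$$

Then $K$ is positive definite, $B=\operatorname{diag}(0,p,1)$ and $\hat{\mathbf t}=(0,3,4)^{\mathrm T}$. The first inner step gives

$$\mathbf d_0=(0,1,0)^{\mathrm T},\quad \rho_0=3p,\quad \alpha_0=p,\quad \mathbf t_1=(0,3,0)^{\mathrm T},\quad \mathbf g_1=(0,0,4)^{\mathrm T}.$$

Hence $\mu_1=5/3$ and, by (6),

$$\|\mathbf r_1\|^2=\frac85+\frac{9}{100}(\theta-9p)^2,\qquad \|\hat{\mathbf r}\|=\frac5{26}\,|\theta-9p-16|.$$

The printed version of (12) asserts that

$$\|\mathbf r_1\|^2\le16+\frac53(1+f_1)\|\hat{\mathbf r}\|^2. \tag{13}$$

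**The square on $\mu_k$.** Let $p=30$ and $\theta=0=\eta$, so that $f_1\le0$. Then $\|\mathbf r_1\|^2=6562.6$ and $\|\hat{\mathbf r}\|=55$. The right-hand side of (13) is less than $5058$, so (13) fails.

**The square on $1+f_k$.** Let $p=1$ and $\theta=25+\varepsilon$, with $0<\varepsilon\le1$. One eigenvalue of $A$ is $1$, and the other two have sum $26+\varepsilon$ and product $\varepsilon$. So $\lambda_1\ge\varepsilon/27>\eta$, and (11) forces $f_1\le450/\varepsilon$. Since $\|\hat{\mathbf r}\|=5\varepsilon/26$, the right-hand side of (13) is at most $16+O(\varepsilon)$, whereas $\|\mathbf r_1\|^2>24$. Thus (13) fails for small $\varepsilon$, even if $5/3$ is replaced by its square.

**The sign of $\beta_k$.** The sign is immaterial when $\eta=\theta$. For $\eta<\lambda_1$, keep the matrix $A$ of the preceding example and take $K=I$. Then $\mathbf t_1=\hat{\mathbf t}$, $\beta_1=-25$ and $\mu_1=1$, and (11) forces $f_1\le0$. The printed version of (10) would give $50+\varepsilon\le\varepsilon$.

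The stopping criterion of Reference [2] is computed from (8) and (9), and is not affected by these corrections.
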